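\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Counterexample}[Theorem]{Counterexample}
\newtheorem{Remark}[Theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathrm T}
\newcommand{\eps}{\varepsilon}
\newcommand{\reaper}{\textsc{reaper}}

\title{Sharp Rank--Accuracy Trade-Offs\\ for Matrix-Free Regularized REAPER}
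\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Regularized \reaper{} is a convex model for robust PCA whose variable is a
matrix of trace at most $d$. The matrix-free solver of Beinert and Steidl
stores this matrix in factorized form and relies on the empirical observation
that its rank stays near $d$.

In this paper, we determine the rank that is needed in the worst case over all
data sets. For $r>d$, let $\kappa=d^2/(r(r-d))$. Some feasible matrix of rank at
most $r$ always attains the optimal value up to the factor $\sqrt{1+\kappa/4}$,
and an example shows that the term $\kappa/4$ is asymptotically exact as
$r-d\to\infty$. Hence rank $(1+o(1))\,d/\sqrt{8\eps}$ is necessary and sufficient
for relative accuracy $\eps\to0$. Reducing the rank by the nuclear norm, or by
any other convex orthogonally invariant penalty, is quadratically worse: it
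needs rank about $d/\eps$ to approximate the unpenalized optimum. In contrast,
every local minimizer among the feasible matrices of rank at most $r$ is optimal
up to the factor $1+\kappa$, which is sharp for all $r>d$. A reweighting
algorithm that uses $r$ exact eigenpairs per step approaches this factor at a
dimension-free rate.

\smallskip
\noindent\textbf{Keywords.} Robust PCA, \reaper, matrix-free optimization,
low-rank solutions, lower bounds.

\smallskip
\noindent\textbf{AMS subject classification.} 62H25, 65K10, 90C22, 90C26

\section{Introduction}\label{sec:intro}

Principal component analysis (PCA) fits a low-dimensional subspace to data by
least squares and is therefore easily misled by outliers. A standard remedy is
to minimize the sum of the unsquared distances \cite{DZHZ06,LM18}. This problem
is nonconvex and NP-hard \cite{CW15}. Lerman, McCoy, Tropp and Zhang
\cite{LCTZ15} replaced the orthogonal projectors by their convex hull and obtained
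the model \reaper. Beinert and Steidl \cite{BS20} added a nuclear norm penalty,
so that only an upper bound $d$ on the dimension has to be known. For data
$x_1,\dots,x_N\in\R^n$, their model r\reaper{} reads
\begin{equation}\label{eq:model}
 \min_{P}\ \sum_{k=1}^N\|(I-P)x_k\|_2+\alpha\|P\|_{\tr}
 \quad\text{subject to}\quad 0\preceq P\preceq I,\ \tr P\le d .
\end{equation}
In image processing, an $n\times n$ matrix does not fit into memory. The
primal-dual algorithm of \cite{BS20} thus keeps only the nonzero eigenvalues of
$P$ and their eigenvectors. Its efficiency rests on the assumption that there
are few of them. In the reported experiments the rank is usually close to $d$,
but no bound is proved.

The available theory for such an assumption is conditional. Garber and Kaplan
\cite{GK22} show that low-rank eigendecompositions suffice for nonsmooth problems
on the spectrahedron, given strict complementarity and a warm start. Under strict
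complementarity, the primal-dual method for semidefinite programs eventually
identifies the rank of the solution \cite{Ji26}. For the matrix lasso, low rank
follows from a restricted isometry property \cite{Mc24}. Without such
hypotheses, the usual error at rank $r$ is of order $1/r$. This is the rate of
conditional gradient methods for smooth objectives, where it is optimal
\cite{Ha08,Ja13}, and it is the rate for local optima of the rank-restricted
MaxCut relaxation \cite{MMMO17}. For \eqref{eq:model}, deleting all eigenvalues
up to $d/(r+1)$ leaves rank at most $r$ and costs at most the factor
$1+d/(r+1-d)$. We know of no better bound in the literature, and of no lower bound.

In this paper, we show that the true error for \eqref{eq:model} is of order
$d^2/r^2$ for $r\ge2d$ large, and we determine the constants. Let $r>d$ and
$\kappa=d^2/(r(r-d))$. The following statements concern the worst case over all
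data sets and dimensions $n$.
\begin{enumerate}[(i)]
\item The best feasible matrix of rank at most $r$ loses a factor $\Gamma$ with
\[
 \Bigl(1-\frac{10}{r-d}\Bigr)\frac\kappa4\le\Gamma^2-1\le\frac\kappa4 .
\]
Thus relative accuracy $\eps\to0$ needs rank $(1+o(1))\,d/\sqrt{8\eps}$, whatever
algorithm is used. For $\alpha=0$, $n\ge16d$ and a small additive error, no other
format for storing the solution saves more than a logarithmic factor.
\item If rank at most $r$ is enforced by tuning $\alpha$, then the data term
loses exactly the factor $1+d/(r+1-d)$. No convex orthogonally invariant penalty
does better, and neither does any iterate of the algorithm in \cite{BS20}.
That algorithm may also pass through rank $n-d$ for all admissible step sizes,
although the solution is a projector of rank $d$.
\item The worst local minimizer among the feasible matrices of rank at most $r$
loses exactly the factor $1+\kappa$, in the sense of a supremum.
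\item A matrix-free algorithm whose iterates have rank $O(d/\sqrt\eps)$ reaches
the additive error $\eps\sum_k\|x_k\|_2$ in $O(\eps^{-2})$ steps. We assume here
that the leading eigenpairs in each step are computed exactly.
\end{enumerate}
For instance, rank $4d$ always suffices for an error of $1.1\%$, whereas tuning
$\alpha$ to reach this rank can cost $25\%$ or more.

Several tools are borrowed. The upper bound in (i) uses the pivotal sampling
method of Deville and Till\'e \cite{DT98}. Similar roundings of eigenvalues occur
in online PCA \cite{WK08} and in unbiased low-rank approximation
\cite{BGMMS19,BCH25}. Rotationally invariant data were used in \cite{DVTV09} to
prove a rank gap for a different relaxation with exponents $p\ge2$. The algorithm
in (iv) is the iteratively reweighted least squares (IRLS) method of
\cite{LCTZ15}, truncated to $r$ eigenpairs. With $r=d$ and $\alpha=0$ it would be,
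up to the form of the smoothing, the fast median subspace method \cite{LM18},
for which global convergence is known under conditions on the data
\cite{LLMZ25}. Sublinear rates for IRLS on convex sets are due to Beck
\cite{Be15}; our feasible set is not convex.

The paper is organized as follows. Section~\ref{sec:notation} fixes the notation.
In Section~\ref{sec:best}, we determine the accuracy of the best matrix of a given
rank and the memory needed to store a solution. Section~\ref{sec:penalty} deals
with convex penalties and with the primal-dual iterates. Local minimizers are
examined in Section~\ref{sec:local}, and the algorithm in
Section~\ref{sec:algorithm}. Section~\ref{sec:conclusion} contains conclusions and
open questions.

\section{Notation and preliminaries}\label{sec:notation}

\paragraph{Linear algebra.}
We write $\|\cdot\|_2$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for
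the Frobenius norm, $\|\cdot\|_{\tr}$ for the nuclear norm, and
$\langle A,B\rangle=\tr(A^\T B)$. The eigenvalues $\lambda_i(A)$ of a symmetric
matrix are in descending order. For symmetric $A,B$ we use the inequalities of
Lidskii--Mirsky and of von Neumann, see \cite{Bh97},
\begin{equation}\label{eq:classical}
 \sum_i|\lambda_i(A)-\lambda_i(B)|\le\|A-B\|_{\tr},\qquad
 \langle A,B\rangle\le\sum_i\lambda_i(A)\lambda_i(B).
\end{equation}
For a unit vector $\xi$ and symmetric $P$, let
$v_\xi(P):=\|P\xi\|_2^2-\langle\xi,P\xi\rangle^2\ge0$. This quantity does not
change if a multiple of $I$ is added to $P$, and it vanishes if and only if $\xi$
is an eigenvector. If $0\preceq P\preceq I$ and $Q:=I-P$, then
\begin{equation}\label{eq:variance}
 \|Q\xi\|_2=\langle\xi,Q\xi\rangle
 +\frac{v_\xi(P)}{\|Q\xi\|_2+\langle\xi,Q\xi\rangle}
 \ge 1-\langle\xi,P\xi\rangle+\tfrac12v_\xi(P),
\end{equation}
where $0/0:=0$.

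A \emph{regular simplex} in $\R^m$, $m\ge2$, consists of unit vectors
$\xi_0,\dots,\xi_m$ with pairwise inner products $-1/m$. It satisfies
$\sum_k\xi_k\xi_k^\T=\frac{m+1}{m}I$. Since no two of these vectors are
orthogonal, $\sum_kv_{\xi_k}(P)=0$ holds only for multiples $P$ of the identity.

\paragraph{The model.}
The data matrix $X=(x_1|\dots|x_N)\in\R^{n,N}$ has nonzero columns, and
$S:=\|X\|_{2,1}=\sum_k\|x_k\|_2$. Throughout, $1\le d<r$ are integers and
\[
 s:=\frac dr,\qquad \kappa:=\frac{d^2}{r(r-d)}=\frac{s^2}{1-s}.
\]
The feasible set and its low-rank part are
\[
 \C:=\{P=P^\T:0\preceq P\preceq I,\ \tr P\le d\},\qquad
 \C_r:=\{P\in\C:\rank P\le r\}.
\]
Both sets are compact. On $\C$ the nuclear norm is the trace, so \eqref{eq:model}
asks for
\[
 F_\alpha^*:=\min_{P\in\C}F_\alpha(P),\qquad
 F_\alpha(P):=\|(I-P)X\|_{2,1}+\alpha\tr P .
\]
We allow $\alpha=0$. For $d\le n$, the value $F_0^*$ is the optimal value of
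\reaper. Note that $F_\alpha^*\le F_\alpha(0)=S$.

For $P\in\C$ and $Q=I-P$, define
$\Sigma_P:=\sum_{k:\,Qx_k\ne0}x_kx_k^\T/\|Qx_k\|_2$. Then
$F_0(P)=\langle Q^2,\Sigma_P\rangle$, and the one-sided derivative in a symmetric
direction $\Delta$ is
\begin{equation}\label{eq:derivative}
 F_\alpha'(P;\Delta)=-\langle Q\Sigma_P,\Delta\rangle+\alpha\tr\Delta
 +\sum_{k:\,Qx_k=0}\|\Delta x_k\|_2 .
\end{equation}
The points $x_k$ in the last sum are orthogonal to all eigenvectors of $P$ with
eigenvalue less than one.

\paragraph{The primal-dual algorithm.}
The method of \cite[Section~4]{BS20} is an instance of the Chambolle--Pock
algorithm \cite{CP11}. It has step sizes $\sigma,\tau>0$ with
$\sigma\tau\|X\|_2^2<1$ and a parameter $\theta\in[0,1]$. Starting from
$P^{(0)}=\bar P^{(0)}=0$ and $Y^{(0)}=0$, it iterates
\begin{equation}\label{eq:pd}
\begin{aligned}
 Y^{(\ell+1)}&=\proj\bigl(Y^{(\ell)}+\sigma(\bar P^{(\ell)}X-X)\bigr),\\
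 P^{(\ell+1)}&=\prox\bigl(P^{(\ell)}+\tau G^{(\ell+1)}\bigr),\qquad
 G^{(\ell)}:=-\tfrac12\bigl(X(Y^{(\ell)})^\T+Y^{(\ell)}X^\T\bigr),\\
 \bar P^{(\ell+1)}&=(1+\theta)P^{(\ell+1)}-\theta P^{(\ell)} .
\end{aligned}
\end{equation}
Here $\proj$ projects each column onto the Euclidean unit ball. The map $\prox$
keeps the eigenvectors and replaces each eigenvalue $\mu$ by
\begin{equation}\label{eq:prox}
 \min\{1,(\mu-\tau\alpha-\nu)_+\},
\end{equation}
where $\nu\ge0$ is chosen such that the resulting trace is at most $d$, with
equality if $\nu>0$.

\section{Best approximation with fixed rank}\label{sec:best}

We start with a limit that applies to every method which returns a matrix of
rank at most $r$. Let
\[
 \Gamma(d,r):=\sup\ \frac{\min_{P\in\C_r}F_\alpha(P)}{F_\alpha^*},
\]
where the supremum is taken over all $n$, $X$ and $\alpha\ge0$ with
$F_\alpha^*>0$.

\subsection{The sharp constant}

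\begin{Proposition}[Rank reduction]\label{prop:rounding}
For every $P\in\C$ there is a random matrix $\tilde P\in\C_r$ with
$\tr\tilde P=\tr P$ and
\[
 \E\|(I-\tilde P)x\|_2\le\sqrt{1+\kappa/4}\;\|(I-P)x\|_2
 \qquad\text{for all }x\in\R^n .
\]
\end{Proposition}

\begin{proof}
We keep the eigenvectors of $P$ and modify its eigenvalues $p_i$. Suppose that two
current values $p,p'$ lie in $(0,s)$. Then $(p,p')$ is an interior point of the
segment $\{(y,y')\in[0,s]^2:y+y'=p+p'\}$. Replace it by a random endpoint of this
segment, with probabilities that preserve the mean. At least one of the two
values now lies in $\{0,s\}$. After at most $n$ such steps, we obtain values
$\tilde p_i$ of which at most one lies in $(0,s)$. Their sum is still
$\tr P\le rs$. Hence at most $r$ of them are $\ge s$, and at most $r-1$ if some
value lies in $(0,s)$. Thus $\tilde P\in\C_r$.

If $p_i\ge s$, then $\tilde p_i=p_i$. Otherwise $\tilde p_i\in[0,s]$ has mean
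$p_i$, so that $\E\tilde p_i^2\le sp_i$ and $\E(1-\tilde p_i)^2\le1-(2-s)p_i$. Set
\begin{equation}\label{eq:K}
 K:=\frac{2-s}{2\sqrt{1-s}}=\sqrt{1+\kappa/4}.
\end{equation}
For every $p\in\R$ we have
\[
 K^2(1-p)^2-\bigl(1-(2-s)p\bigr)=\bigl(K(1-p)-\sqrt{1-s}\bigr)^2\ge0 .
\]
Therefore $\E(I-\tilde P)^2\preceq K^2(I-P)^2$, and Jensen's inequality finishes
the proof.
\end{proof}

The number $K$ is the Kantorovich-type ratio of the arithmetic to the geometric
mean of $r$ and $r-d$. The proof shows that the critical eigenvalue is
$p=d/(2r-d)$. This suggests isotropic data in dimension $2r-d$ as the worst case.

\begin{Theorem}[Rank versus accuracy]\label{thm:main}
For all integers $1\le d<r$,
\begin{equation}\label{eq:main}
 \frac{1+\kappa/4}{1+2\kappa/(2r-d+2)}\le\Gamma(d,r)^2\le1+\frac\kappa4 .
\end{equation}
In particular,
$\bigl(1-\frac{10}{r-d}\bigr)\frac\kappa4\le\Gamma(d,r)^2-1\le\frac\kappa4$.
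\end{Theorem}

\begin{proof}
The upper bound follows by applying Proposition~\ref{prop:rounding} to a
minimizer of $F_\alpha$.

For the lower bound, let $\alpha=0$ and $n=m:=2r-d>r$. Let $\xi$ be uniformly
distributed on the unit sphere of $\R^m$, and set $f(P):=\E\|(I-P)\xi\|_2$. Then
\begin{equation}\label{eq:fopt}
 \min_\C f\le f\bigl(\tfrac dmI\bigr)=1-\frac dm=\frac{2(1-s)}{2-s}.
\end{equation}
The function $f$ is convex and invariant under orthogonal conjugation. Given
$P\in\C_r$, we average over the cyclic permutations of its $r$ leading
eigenvalues. For a projector $\Pi$ of rank $r$, this gives
\[
 f(P)\ge f\bigl(\tfrac{\tr P}{r}\Pi\bigr)\ge f(s\Pi)=\E\sqrt Z,\qquad
 Z:=1-s(2-s)\|\Pi\xi\|_2^2 .
\]
The variable $\|\Pi\xi\|_2^2$ has the beta distribution with parameters $r/2$ and
$(r-d)/2$. Its mean is $r/m$ and its variance is $2r(r-d)/(m^2(m+2))$. Since
$2-s=m/r$, we obtain
\[
 \E Z=1-s,\qquad
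 \frac{\E Z^2}{(\E Z)^2}=1+\beta,\qquad \beta:=\frac{2\kappa}{m+2}.
\]
H\"older's inequality $\E Z\le(\E\sqrt Z)^{2/3}(\E Z^2)^{1/3}$ now yields
$\min_{\C_r}f\ge\sqrt{(1-s)/(1+\beta)}$. By \eqref{eq:fopt} and \eqref{eq:K}, the
ratio of the two minima is at least $K/\sqrt{1+\beta}$.

To pass to finite data, partition the sphere into finitely many sets of diameter
at most $\eta$. Choose one point in each set and multiply it by the probability of
the set. The maps $\xi\mapsto\|(I-P)\xi\|_2$ are $1$-Lipschitz, so these data
satisfy $|F_0-f|\le\eta$ on $\C$. Letting $\eta\to0$ proves \eqref{eq:main}.

Finally, let $y:=1/(r-d)$. The last claim is trivial for $y\ge1/10$. Otherwise we
use $m+2>r$ to get $\beta\le2\kappa y$ and $\beta\le2y$, and hence
\[
 \Gamma^2-1\ge\frac{\kappa/4-\beta}{1+\beta}
 \ge\frac\kappa4\cdot\frac{1-8y}{1+2y}\ge\frac\kappa4(1-10y).\qedhere
\]
\end{proof}

Scaling the data by a large factor has the same effect as letting $\alpha\to0$.
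So the theorem remains true if any value $\alpha\ge0$ is fixed in the definition
of $\Gamma$.

\begin{Corollary}\label{cor:rank}
The least $r>d$ with $\Gamma(d,r)\le1+\eps$ equals $(1+o(1))\,d/\sqrt{8\eps}$ as
$\eps\to0$, uniformly in $d$.
\end{Corollary}

\begin{proof}
If $r/d\to\infty$, then $r-d\to\infty$, and Theorem~\ref{thm:main} gives
$\Gamma(d,r)-1=(1+o(1))\,d^2/(8r^2)$ uniformly in $d$. Moreover, $\Gamma(d,r)$ is
nonincreasing in $r$.
\end{proof}

\subsection{An explicit example with few points}

The next example has only $2m$ points, lives in any dimension $n\ge m$, and
covers half of the parameters $\alpha$ for which the solution is nonzero. Let
$m>d$ be a power of two, and let $H\in\R^{m,m}$ be an orthogonal matrix with
entries $\pm m^{-1/2}$. For $U\in\R^{n,m}$ with $U^\T U=I$, we define
\[
 X_U:=\tfrac1{2m}\,U\,(I_m\,|\,H),\qquad\text{so that }S=1 .
\]

\begin{Proposition}[Hadamard data]\label{prop:hadamard}
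Let $X=X_U$ and $0\le\alpha\le\frac1{2m}$. For $P\in\C$, set $B:=U^\T PU$,
$t:=\tr B$ and $B_0:=B-\frac tmI$. Then
\begin{equation}\label{eq:growth}
 F_\alpha(P)-F_\alpha^*\ge\frac{d-t}{2m}+\frac{\|B_0\|_F^2}{4m}.
\end{equation}
If $\rank P\le m/2$, then $F_\alpha(P)-F_\alpha^*\ge d^2/(4m^2)$.
\end{Proposition}

\begin{proof}
Let $\xi$ run through the columns $e_i$ of $I_m$ and $h_j$ of $H$. Denote by $D_1$
and $D_2$ the orthogonal projections of $B_0$ onto the spans of the $e_ie_i^\T$
and of the $h_jh_j^\T$. Both have trace zero. Since
$\langle e_ie_i^\T,h_jh_j^\T\rangle=1/m$ for all $i,j$, they are orthogonal to
each other. Bessel's inequality gives
\[
 \sum_\xi v_\xi(B)=2\|B_0\|_F^2-\|D_1\|_F^2-\|D_2\|_F^2\ge\|B_0\|_F^2 .
\]
We have $\|(I-P)U\xi\|_2\ge\|(I-B)\xi\|_2$ and $\tr P\ge t$. So
\eqref{eq:variance} implies
\begin{equation}\label{eq:had}
 F_\alpha(P)\ge1-\Bigl(\frac1m-\alpha\Bigr)t+\frac{\|B_0\|_F^2}{4m}.
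\end{equation}
The matrix $\frac dmUU^\T$ has the value $1-(\frac1m-\alpha)d$, which is therefore
$F_\alpha^*$. This proves \eqref{eq:growth}.

If $\rank P\le m/2$, then $\|B_0\|_F^2=\|B\|_F^2-t^2/m\ge t^2/m$. Since
$d^2-t^2\le2m(d-t)$, the right-hand side of \eqref{eq:growth} is at least
$d^2/(4m^2)$.
\end{proof}

Inequality \eqref{eq:had} holds for every $\alpha\ge0$. It shows that the solution
is zero for $\alpha>1/m$.

\subsection{Other storage formats}

A matrix of high rank may still have a short description. One could therefore hope
to avoid the lower bound by using another data structure. For the additive error
$\eps S$, this gains at most a logarithmic factor.

Let $\alpha=0$. Call $P\in\C$ \emph{good} for $X$ if $F_0(P)\le F_0^*+\eps S$. Let
$b(n,d,\eps)$ be the binary logarithm of the least cardinality of a subset of $\C$
that contains a good matrix for every data set in $\R^n$. This is the number of
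bits needed to store a good matrix in any format that can be decoded without the
data.

\begin{Theorem}[Memory]\label{thm:bits}
For $n\ge16d$ and $0<\eps\le1/1600$,
\[
 \frac n{400}\min\Bigl\{n,\frac d{\sqrt\eps}\Bigr\}\le b(n,d,\eps)\le
 n\min\Bigl\{n,\Bigl\lceil\frac d{\sqrt\eps}\Bigr\rceil\Bigr\}
 \log_2\Bigl(1+\frac8\eps\Bigr).
\]
\end{Theorem}

\begin{proof}
Let $r$ be the minimum on the right-hand side. By Proposition~\ref{prop:rounding},
or trivially if $r=n$, some $VV^\T\in\C$ with $V\in\R^{n,r}$ has error at most
$\eps S/2$. The set $\{V:VV^\T\in\C\}$ lies in the unit ball of the spectral norm.
By the volume argument, it contains an $\eps/4$-net with at most $(1+8/\eps)^{nr}$
elements. Moving $V$ to the net changes $F_0$ by at most $\eps S/2$. This proves
the upper bound.

For the lower bound, let $\eta:=1/20$, and let $m$ be the largest power of two
with $m\le\min\{\eta d/\sqrt\eps,\,n/8\}$. Then $m>d$ and
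$m\ge\min\{n,d/\sqrt\eps\}/40$. Suppose that $P$ is good for $X_U$, and let
$\Pi:=UU^\T$. From \eqref{eq:growth} and $\eps\le\eta^2d^2/m^2$ we obtain
\[
 d-t\le2\eta^2d,\qquad \|B_0\|_{\tr}\le\sqrt m\,\|B_0\|_F\le2\eta d .
\]
Further,
$\|(I-\Pi)P\|_{\tr}\le\|(I-\Pi)P^{1/2}\|_F\|P^{1/2}\|_F\le\sqrt{(d-t)d}$. The
decomposition
\[
 P-\tfrac dm\Pi=(I-\Pi)P+\Pi P(I-\Pi)+UB_0U^\T-\tfrac{d-t}m\Pi
\]
thus gives $\|P-\frac dm\Pi\|_{\tr}\le(2\sqrt2\eta+2\eta+2\eta^2)d\le d/4$. If $P$
is also good for $X_{U'}$, with projector $\Pi'$, then
\[
 2\bigl(m-\langle\Pi,\Pi'\rangle\bigr)=\langle2\Pi'-I,\Pi'-\Pi\rangle
 \le\|\Pi-\Pi'\|_{\tr}\le\frac m2,
\]
that is, $\langle\Pi,\Pi'\rangle\ge3m/4$.

Now fix $\Pi'$ and draw the columns $u_1,\dots,u_m$ of $U$ successively. Each is
uniform on the unit sphere of the orthogonal complement of its predecessors, which
has dimension $n'\ge n-m$. A standard Gaussian vector $g$ in this complement
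satisfies $\E\exp(\|\Pi'g\|_2^2/4)\le2^{m/2}$. Jensen's inequality with respect to
$\|g\|_2^2$ shows that the conditional expectation of $\exp(n'\|\Pi'u_j\|_2^2/4)$
is at most $2^{m/2}$. Since $\langle\Pi,\Pi'\rangle=\sum_j\|\Pi'u_j\|_2^2$ and
$m\le n/8$, Markov's inequality yields
\[
 \mathbb P\bigl(\langle\Pi,\Pi'\rangle\ge\tfrac34m\bigr)
 \le2^{m^2/2}\,e^{-3m(n-m)/16}\le e^{-nm/10}.
\]
Hence every fixed $P$ is good for $X_U$ with probability at most $e^{-nm/10}$. At
least $e^{nm/10}$ matrices are needed, so $b(n,d,\eps)\ge nm/10$.
\end{proof}

\section{Rank reduction by convex penalties}\label{sec:penalty}

In \cite{BS20}, the nuclear norm is used to promote low rank, and other penalties
are suggested for future work. We now compute how much of the data fit is lost in
this way.

\subsection{The minimizers}

\begin{Theorem}[Price of a convex penalty]\label{thm:penalty}
Let $\Lambda:=1+d/(r+1-d)$.
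\begin{enumerate}[i)]
\item For every $X$ with $F_0^*>0$, there are $\alpha>0$ and a minimizer $P$ of
$F_\alpha$ on $\C$ with $\rank P\le r$ and $F_0(P)\le\Lambda F_0^*$.
\item Let the data be a regular simplex in $\R^{r+1}$. Let $P$ be
\begin{itemize}
\item a minimizer of $F_0+R$ on $\C$, where $R\colon\C\to\R$ is convex and
invariant under orthogonal conjugation, or
\item an iterate $P^{(\ell)}$ of \eqref{eq:pd}, for any $\alpha,\sigma,\tau,\theta$.
\end{itemize}
If $\rank P\le r$, then $F_0(P)=\Lambda F_0^*$.
\end{enumerate}
\end{Theorem}

\begin{proof}
i) Let $P$ minimize $F_\alpha$ and have the eigenpairs $(p_i,u_i)$. For $0<p_i<1$,
the direction $-u_iu_i^\T$ is feasible, so \eqref{eq:derivative} gives
$(1-p_i)\,u_i^\T\Sigma_Pu_i\ge\alpha$. Consequently,
\[
 F_\alpha^*=\sum_i(1-p_i)^2u_i^\T\Sigma_Pu_i+\alpha\sum_ip_i\ge\alpha\rank P .
\]
For $\alpha>\alpha_0:=F_0^*/(r+1-d)$, we have
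$F_\alpha^*\le F_0^*+\alpha d<\alpha(r+1)$, and thus $P\in\C_r$. As
$\alpha\downarrow\alpha_0$, a cluster point of such minimizers lies in $\C_r$ and
minimizes $F_{\alpha_0}$. Its data term is at most
$F_0^*+\alpha_0d=\Lambda F_0^*$.

ii) Let $m:=r+1$ and $\bar P:=\frac{\tr P}mI$. By \eqref{eq:variance},
\begin{equation}\label{eq:simplex}
 F_0(P)\ge S\Bigl(1-\frac{\tr P}m\Bigr)+\frac12\sum_kv_{\xi_k}(P)
 =F_0(\bar P)+\frac12\sum_kv_{\xi_k}(P).
\end{equation}
Hence $F_0^*=S(1-d/m)$, and $F_0(P)>F_0(\bar P)$ unless $P=\bar P$. Since $\bar P$
is an average of conjugates of $P$, we also have $R(P)\ge R(\bar P)$. So every
minimizer of $F_0+R$ is a multiple of $I$.

The columns of $X$ have equal length, and $XX^\T$ is a multiple of $I$. By
induction, each $Y^{(\ell)}$ in \eqref{eq:pd} is a multiple of $X$, and each
$P^{(\ell)}$ is a multiple of $I$. In both cases, $\rank P\le r$ forces $P=0$, and
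$F_0(0)=S=\Lambda F_0^*$.
\end{proof}

Thus convex penalties need rank about $d/\eps$ for relative accuracy $\eps$,
compared with $d/\sqrt{8\eps}$ in Corollary~\ref{cor:rank}.

\begin{Remark}
The statement on minimizers in ii) does not depend on exact symmetry. Perturb the
simplex by at most $\eta$ in the norm $\|\cdot\|_{2,1}$. Every minimizer $P$ of the
perturbed problem then satisfies $F_0(P)-F_0(\bar P)\le2\eta$ for the unperturbed
$F_0$. On the compact set $\C_r$, the left-hand side is nonnegative and vanishes
only at zero. So the minimizers of rank at most $r$ tend to zero as $\eta\to0$,
uniformly in $R$, and their loss factor tends to $\Lambda$.
\end{Remark}

\subsection{The primal-dual iterates}

Even the best possible solution does not keep the rank of the iterates small.

\begin{Counterexample}[Low-rank solution, high-rank iterate]\label{ex:iterate}
Let $n>d$ and $0<\alpha<1$. The data consist of two copies of $0.55\,e_i$ for each
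$i\le d$ and one copy of $e_i$ for each $i>d$. Then $\|X\|_2=1$ and
\[
 F_\alpha(P)\ge S-(1.1-\alpha)\sum_{i\le d}P_{ii}-(1-\alpha)\sum_{i>d}P_{ii},
\]
with equality for diagonal $P\in\C$. So the unique minimizer is the projector
$\diag(I_d,0)$. We claim that, for all admissible $\sigma,\tau,\theta$, the first
nonzero iterate $P^{(\ell)}$ of \eqref{eq:pd} has rank at least $n-d$.

As long as the previous primal iterates vanish, the $k$th column of $Y^{(\ell)}$
equals $-\min\{\ell\sigma,1/\|x_k\|_2\}\,x_k$. Thus
\[
 G^{(\ell)}=\diag(g'I_d,\,gI_{n-d}),\qquad
 g'=\min\{0.605\,\ell\sigma,\,1.1\},\qquad g=\min\{\ell\sigma,1\}.
\]
By \eqref{eq:prox}, the iterate $P^{(\ell)}$ is zero if and only if
$\max\{g,g'\}\le\alpha$. In particular, a first nonzero iterate exists. It has the
form $\diag(aI_d,bI_{n-d})$.

Assume that $b=0$. Then $g'>g$, which forces $g=1$ and $\ell\sigma>1.6$. From
$P^{(\ell-1)}=0$ we get $(\ell-1)\sigma\le\alpha<1$. Hence $\sigma>0.6$ and
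$\tau<2$. Moreover, $b=0$ requires $\nu\ge\tau(1-\alpha)>0$ in \eqref{eq:prox}. So
the trace is $d$ and $a=1$. This contradicts $a\le\tau(g'-1)<0.2$.
\end{Counterexample}

The rank of the iterates is instead governed by $S/\alpha$.

\begin{Proposition}[Rank of the iterates]\label{prop:iterates}
For every $X$ and $\alpha>0$, the ranks $k_\ell:=\rank P^{(\ell)}$ in
\eqref{eq:pd} satisfy, for all $L\ge1$,
\[
 \frac1L\sum_{\ell=1}^Lk_\ell\le\frac S\alpha,\qquad
 k_L\le\frac S\alpha\Bigl(2+\ln\Bigl\lceil\frac d{\tau S}\Bigr\rceil\Bigr).
\]
\end{Proposition}

\begin{proof}
For $j\in\{0,1,\dots,\infty\}$, let
$\Phi_j(A):=\sum_i\min\{\lambda_i(A)_+/(\tau\alpha),\,j\}$. By \eqref{eq:prox},
every positive eigenvalue of $P^{(\ell+1)}$ arises from an eigenvalue of
$P^{(\ell)}+\tau G^{(\ell+1)}$ that is larger by at least $\tau\alpha$. The columns
of $Y^{(\ell+1)}$ lie in the unit ball, so $\|G^{(\ell+1)}\|_{\tr}\le S$. With
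\eqref{eq:classical}, we conclude that
\[
 \Phi_j(P^{(\ell+1)})+k_{\ell+1}
 \le\Phi_{j+1}(P^{(\ell)}+\tau G^{(\ell+1)})
 \le\Phi_{j+1}(P^{(\ell)})+S/\alpha .
\]
Summing this over $\ell$ for $j=\infty$ proves the first bound.

For finite $j\ge1$, let $a_j^{(\ell)}:=\Phi_j(P^{(\ell)})/j\le k_\ell$, and let
$a_0^{(\ell)}:=k_\ell$. The inequality above implies
\[
 a_j^{(\ell+1)}\le a_{j+1}^{(\ell)}+\frac S{\alpha(j+1)},\qquad j\ge0 .
\]
Starting from $a_0^{(L)}$, we apply this $J:=\lceil d/(\tau S)\rceil$ times, or
until $P^{(0)}=0$ is reached. Since $a_J^{(\ell)}\le d/(\tau\alpha J)\le S/\alpha$
and $\sum_{j=1}^J1/j\le1+\ln J$, the second bound follows.
\end{proof}

In Counterexample~\ref{ex:iterate} with $\alpha=1/2$ and $n\ge2d$, the quotient
$S/\alpha$ is of order $n-d$. So the second bound is sharp up to a constant and the
logarithm. The choice $\alpha=\eps S/d$ changes the optimal data term by at most
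$\eps S$ and gives average rank at most $d/\eps$. By the proof of
Theorem~\ref{thm:penalty}, every iterate with this accuracy has full rank on a
simplex in dimension $m$, $d<m<d/\eps$.

\section{Local minimizers with fixed rank}\label{sec:local}

Instead of penalizing the rank, we may minimize over the nonconvex set $\C_r$
directly. Such restrictions can create spurious local minimizers, see
\cite{WW20} for linear objectives. They do so here for every $r$, but the damage
is only of order $d^2/r^2$ for $r\ge2d$. The constant comes from the following
scalar estimate.

\begin{Lemma}\label{lem:scalar}
Let $\omega,a\ge0$, $0\le b\le d$ and $g,\Phi\in\R$ satisfy
\[
 g\le a-\omega b,\qquad(1-s)a\le\omega b,\qquad\Phi\ge\omega(r-d)+a .
\]
Then $g\le\frac\kappa{1+\kappa}\Phi$.
\end{Lemma}

\begin{proof}
The first two inequalities give $g\le sa$ and $g\le\omega ds/(1-s)$. Since
$r-d=d(1-s)/s$, we obtain
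\[
 \Phi\ge g\,\frac{(1-s)^2}{s^2}+\frac gs=g\Bigl(1+\frac1\kappa\Bigr).\qedhere
\]
\end{proof}

\begin{Theorem}[Local minimizers]\label{thm:local}
For every $X$ and $\alpha\ge0$, each local minimizer $P$ of $F_\alpha$ on $\C_r$
satisfies
\[
 F_\alpha(P)\le(1+\kappa)F_\alpha^* .
\]
If $\rank P<r$, then $P$ minimizes $F_\alpha$ on $\C$.
\end{Theorem}

\begin{proof}
For $n\le r$ we have $\C_r=\C$, and the claims follow from convexity. Let $n>r$.
Write $Q:=I-P$, $\Sigma:=\Sigma_P$ and $W:=\ker P$, and let $\Pi_W$ be the
projector onto $W$. Let $w$ maximize $w^\T\Sigma w$ among the unit vectors in $W$,
and denote the maximum by $c$. Let $(p_i,u_i)$ be the eigenpairs of $P$ in
descending order, where we choose $u_r=w$ if $\rank P<r$. We abbreviate
\[
 u:=u_r,\qquad p:=p_r\le s,\qquad\omega:=(1-p)\,u^\T\Sigma u .
\]

\emph{Step 1: a tangent direction.} Let $P^*$ minimize $F_\alpha$ on $\C$, and set
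\[
 \Delta:=P^*-P,\qquad E:=\Pi_WP^*\Pi_W,\qquad b:=\tr E\le d,\qquad
 a:=\langle\Sigma,E\rangle .
\]
Since $0\preceq E\preceq\Pi_W$, we have $0\le a\le\min\{cb,\langle\Sigma,\Pi_W\rangle\}$.
We construct a curve in $\C_r$ that leaves $P$ in the direction
$\Delta-E+buu^\T$. With respect to $\ran P\oplus W$, define for small $t>0$
\[
 M_t:=P+t\Delta=\begin{pmatrix}A_t&tB^\T\\tB&tE\end{pmatrix}\in\C,\qquad
 N_t:=\begin{pmatrix}A_t&tB^\T\\tB&t^2BA_t^{-1}B^\T\end{pmatrix},
\]
where $N_t:=0$ if $P=0$. By the Schur complement criterion,
$0\preceq N_t\preceq M_t$. Moreover, $\rank N_t=\rank P$,
$N_t=M_t-tE+O(t^2)$, and $\beta_t:=\tr(M_t-N_t)=tb+O(t^2)$ is nonnegative.

Let $z_t:=N_tu$ if $p>0$ and $z_t:=u$ if $p=0$, and set $y_t:=(I-N_t)z_t$. As
$t\to0$, the vector $y_t$ tends to a positive multiple of $u$. Since
$\|z_t\|_2\le1$, the Cauchy--Schwarz inequality for the form $I-N_t$ gives
$y_ty_t^\T\preceq I-N_t$. Therefore
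\[
 P_t:=N_t+\beta_t\,\frac{y_ty_t^\T}{\|y_t\|_2^2}
\]
satisfies $0\preceq P_t\preceq I$ for small $t$, and $\tr P_t=\tr M_t\le d$. Its
rank is at most $r$, because $y_t\in\ran N_t$ if $p>0$, and $\rank N_t<r$ if $p=0$.
Finally, $P_t=P+t(\Delta-E+buu^\T)+o(t)$.

The matrix $-E+buu^\T$ has trace zero and annihilates all $x_k$ with $Qx_k=0$.
Local minimality, the Lipschitz continuity of $F_\alpha$ and
\eqref{eq:derivative} thus imply
\[
 0\le F_\alpha'(P;\Delta-E+buu^\T)=F_\alpha'(P;\Delta)+a-\omega b .
\]
By convexity, $F_\alpha'(P;\Delta)\le-g$ with $g:=F_\alpha(P)-F_\alpha^*$. Hence
$g\le a-\omega b$. If $p=0$, then $\omega=c$ and $g\le0$, which proves the second
claim. From now on, let $p>0$.

\emph{Step 2: rotation.} For $u_\varphi:=\cos(\varphi)u+\sin(\varphi)w$, the matrix
$P_\varphi:=P+p(u_\varphi u_\varphi^\T-uu^\T)$ has the same spectrum as $P$. It
fixes all $x_k$ with $Qx_k=0$. For the other points we use
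$\rho'\le\rho+(\rho'^2-\rho^2)/(2\rho)$, valid for $\rho>0$, and obtain
\[
 F_\alpha(P_\varphi)-F_\alpha(P)
 \le\tfrac12\bigl\langle(I-P_\varphi)^2-Q^2,\Sigma\bigr\rangle
 =-\tfrac12p(2-p)\bigl(u_\varphi^\T\Sigma u_\varphi-u^\T\Sigma u\bigr).
\]
So $\varphi\mapsto u_\varphi^\T\Sigma u_\varphi$ has a local maximum at zero. This
function is a constant plus a sinusoid, so the maximum is global. Hence
$u^\T\Sigma u\ge c$, and $(1-s)a\le(1-s)cb\le\omega b$.

\emph{Step 3: exchange of eigenvalues.} For $i<r$ with $p_i<1$, the direction
$uu^\T-u_iu_i^\T$ is feasible in $\C_r$. So \eqref{eq:derivative} gives
$(1-p_i)\,u_i^\T\Sigma u_i\ge\omega$, and
\[
 F_\alpha(P)\ge\langle Q^2,\Sigma\rangle
 \ge\omega\sum_{i\le r}(1-p_i)+\langle\Sigma,\Pi_W\rangle\ge\omega(r-d)+a .
\]
Lemma~\ref{lem:scalar} yields $g\le\frac\kappa{1+\kappa}F_\alpha(P)$, which is the
first claim.
\end{proof}

The factor $1+\kappa$ cannot be improved for any pair $d<r$, even if the convex
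problem is solved by a projector.

\begin{Counterexample}[Strict spurious minimizers]\label{ex:local}
Let $n=r+d$, $0\le\alpha<1$ and $1<c<1/(1-s)$. Take a regular simplex
$\xi_0,\dots,\xi_r$ in $\R^r\times\{0\}$. The data are the points
$\frac r{r+1}\xi_k$ together with $ce_{r+1},\dots,ce_{r+d}$. Writing
$P=\bigl(\begin{smallmatrix}A&B^\T\\B&D\end{smallmatrix}\bigr)$ with $A\in\R^{r,r}$,
we get from \eqref{eq:variance}
\[
 F_\alpha(P)\ge r+cd-(1-\alpha)\tr P-(c-1)\tr D\ge r+\alpha d .
\]
Equality holds throughout only for $P=\diag(0,I_d)$, which is therefore the unique
minimizer on $\C$.

We claim that $P_0:=\diag(sI_r,0)$ is a strict local minimizer on $\C_r$. Its value
is $F_\alpha(P_0)=r+cd-(1-\alpha)d$. Let $P\in\C_r$ tend to $P_0$. The rank
constraint forces $D=BA^{-1}B^\T$, so that $\tr D=(1+o(1))\|B\|_F^2/s$. The
denominator in \eqref{eq:variance} tends to $2(1-s)$ for $\xi=\xi_k$ and to $2$ for
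$\xi=e_{r+j}$. With $V(A):=\frac r{r+1}\sum_kv_{\xi_k}(A)$, we have
\[
 \frac r{r+1}\sum_kv_{\xi_k}(P)=V(A)+\|B\|_F^2,\qquad
 \sum_jv_{e_{r+j}}(P)\ge\|B\|_F^2 .
\]
Consequently,
\begin{align*}
 F_\alpha(P)-F_\alpha(P_0)\ge{}&(1-\alpha)(d-\tr P)+\frac{1-o(1)}{2(1-s)}V(A)\\
 &+\Bigl(\frac1{2(1-s)}+\frac c2-\frac{c-1}s-o(1)\Bigr)\|B\|_F^2 .
\end{align*}
The constant in the last bracket exceeds $c-(c-1)/s=(1-c(1-s))/s>0$. Near $P_0$,
the right-hand side is thus positive unless $\tr P=d$, $V(A)=0$ and $B=0$. These
conditions mean $P=P_0$, which proves the claim.

For $\alpha=0$, we have $F_0(P_0)/F_0^*=1+s(c-1)$. This tends to $1+\kappa$ as
$c\to1/(1-s)$.
\end{Counterexample}

\section{A matrix-free algorithm with fixed rank}\label{sec:algorithm}

Theorem~\ref{thm:local} does not say how to find a local minimizer. The same
factor is, however, approached by a simple iteration. We assume $r\le n$;
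otherwise, append zero rows to $X$.

\begin{Algorithm}[Rank-$r$ reweighting]\label{alg:irls}\leavevmode\\
\textsc{Input:} $X\in\R^{n,N}$, integers $d<r$, $\alpha\ge0$, $\delta\in(0,1]$,
$L\in\mathbb N$.\\
\textsc{Initialization:} $P^{(0)}:=0$.\\
\textsc{Iteration} ($\ell=0,\dots,L-1$):
\begin{enumerate}[(i),nosep]
\item \textsc{Weights:}
$\rho_k:=\bigl(\|(I-P^{(\ell)})x_k\|_2^2+\delta^2\|x_k\|_2^2\bigr)^{1/2}$.
\item \textsc{Eigenpairs:} Compute $r$ leading eigenpairs $(c_i,u_i)$ of
$\Sigma:=\sum_kx_kx_k^\T/\rho_k$. Ties are broken arbitrarily.
\item \textsc{Water filling:} Find the least $\omega\ge\alpha$ such that the numbers
$p_i:=(1-\omega/c_i)_+$ satisfy $\sum_{i\le r}p_i\le d$. Here $p_i:=0$ if $c_i=0$.
\item \textsc{Update:} $P^{(\ell+1)}:=\sum_{i\le r}p_iu_iu_i^\T$.
\end{enumerate}
\textsc{Output:} $P^{(L)}$.
\end{Algorithm}

The matrix $\Sigma$ acts through one multiplication by $X^\T$ and one by $X$, so
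step (ii) can be carried out by a block Lanczos method. Apart from the data and
the workspace of the eigensolver, only $O(nr+N)$ numbers are stored. In
particular, there is no dual variable of size $n\times N$. Our analysis assumes
that the eigenpairs are exact.

\begin{Lemma}[One step]\label{lem:step}
Let $P^+:=P^{(\ell+1)}$, $Q^+:=I-P^+$ and $G:=Q^+\Sigma$.
\begin{enumerate}[i)]
\item $P^+$ minimizes $\frac12\langle(I-P)^2,\Sigma\rangle+\alpha\tr P$ over
$P\in\C_r$.
\item For every $P^*\in\C$, we have
$\langle G-\alpha I,P^*-P^+\rangle\le\frac\kappa{1+\kappa}\langle(Q^+)^2,\Sigma\rangle$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Extend $(c_i,u_i)$ to all $n$ eigenpairs of $\Sigma$. By the choice of $\omega$, we
have $(\omega-\alpha)(d-\tr P^+)=0$.

i) The function $2\lambda-\lambda^2$ increases on $[0,1]$. If $P\in\C_r$ has the
leading eigenvalues $\lambda_1,\dots,\lambda_r$, then \eqref{eq:classical} gives
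\[
 \langle(I-P)^2,\Sigma\rangle\ge\sum_{i\le r}(1-\lambda_i)^2c_i+\sum_{i>r}c_i,
\]
with equality for $P^+$. It remains to minimize
$\sum_{i\le r}\bigl(\frac12(1-\lambda_i)^2c_i+\alpha\lambda_i\bigr)$ over
$\lambda\in[0,1]^r$ with $\sum_i\lambda_i\le d$. The $p_i$ satisfy the optimality
conditions of this convex problem with the multiplier $\omega-\alpha$.

ii) The matrix $G$ is symmetric. Its eigenvalue on $u_i$ is $\min\{c_i,\omega\}$ for
$i\le r$ and $c_i$ for $i>r$. Hence
$\langle G-\alpha I,P^+\rangle=(\omega-\alpha)d$. Let
$z_i:=u_i^\T P^*u_i\in[0,1]$, $a:=\sum_{i>r}c_iz_i$ and $b:=\sum_{i>r}z_i\le d$. Then
\[
 g:=\langle G-\alpha I,P^*-P^+\rangle\le\langle G-\omega I,P^*\rangle\le a-\omega b .
\]
If $p_r=0$, then $c_i\le c_r\le\omega$ for $i>r$, so that $g\le0$. Otherwise
$(1-p_i)c_i=\omega$ for all $i\le r$. Since $p_r\le s$, we get $(1-s)c_r\le\omega$
and thus $(1-s)a\le\omega b$. Further,
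\[
 \langle(Q^+)^2,\Sigma\rangle=\omega\sum_{i\le r}(1-p_i)+\sum_{i>r}c_i
 \ge\omega(r-d)+a .
\]
Now apply Lemma~\ref{lem:scalar}.
\end{proof}

\begin{Theorem}[Convergence rate]\label{thm:rate}
For every $X$ and $\alpha\ge0$, the iterates of Algorithm~\ref{alg:irls} lie in
$\C_r$, and
\[
 F_\alpha(P^{(L)})\le(1+\kappa)\bigl(F_\alpha^*+\delta S\bigr)
 +\frac{8(1+\kappa)^2S}{\delta L}.
\]
\end{Theorem}

\begin{proof}
For $P\in\C$, let
\[
 \rho_k(P):=\bigl(\|(I-P)x_k\|_2^2+\delta^2\|x_k\|_2^2\bigr)^{1/2},\qquad
 \tilde F(P):=\sum_k\rho_k(P)+\alpha\tr P .
\]
Then $F_\alpha\le\tilde F\le F_\alpha+\delta S$ and
$\delta\|x_k\|_2\le\rho_k(P)\le\sqrt2\|x_k\|_2$. Let $P^*$ minimize $F_\alpha$ on
$\C$, and set $h_\ell:=\tilde F(P^{(\ell)})-(1+\kappa)\tilde F(P^*)$. It suffices to
prove $h_L\le2M/L$ with $M:=4(1+\kappa)^2S/\delta$.

Fix $\ell$. We write $\rho_k,\rho_k^+,\rho_k^*$ for the values of $\rho_k(\cdot)$ at
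$P^{(\ell)},P^+,P^*$, and set
\[
 \zeta_k:=\frac{\rho_k^+-\rho_k}{\rho_k},\qquad D:=\sum_k\rho_k\zeta_k^2 .
\]
Note that
$\sum_k\rho_k(P)^2/\rho_k=\langle(I-P)^2,\Sigma\rangle+\delta^2\tr\Sigma$. Comparing
$P^+$ with $P^{(\ell)}$ in Lemma~\ref{lem:step}~i) and using
$(\rho_k^+)^2/\rho_k=2\rho_k^+-\rho_k+\rho_k\zeta_k^2$, we obtain
\begin{equation}\label{eq:descent}
 h_\ell-h_{\ell+1}\ge D/2 .
\end{equation}

The Cauchy--Schwarz inequality gives
$\rho_k^*\rho_k^+\ge\langle(I-P^*)x_k,Q^+x_k\rangle+\delta^2\|x_k\|_2^2$. Together
with Lemma~\ref{lem:step}~ii), this implies
\begin{align*}
 \sum_k\frac{\rho_k^*\rho_k^+}{\rho_k}+\alpha\tr P^*
 &\ge\langle I-P^*,G\rangle+\delta^2\tr\Sigma+\alpha\tr P^*\\
 &=\langle(Q^+)^2,\Sigma\rangle+\delta^2\tr\Sigma+\alpha\tr P^+
 -\langle G-\alpha I,P^*-P^+\rangle\\
 &\ge\frac1{1+\kappa}\Bigl(\sum_k\frac{(\rho_k^+)^2}{\rho_k}+\alpha\tr P^+\Bigr).
\end{align*}
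Substituting $\rho_k^+/\rho_k=1+\zeta_k$, we arrive at
\[
 h_{\ell+1}\le\sum_k\bigl((1+\kappa)\rho_k^*-\rho_k^+\bigr)\zeta_k
 \le\sqrt2(1+\kappa)\sum_k\|x_k\|_2|\zeta_k|
 \le\sqrt2(1+\kappa)\sqrt{\frac{SD}\delta}.
\]
In the last step we used $\sum_k\|x_k\|_2^2/\rho_k\le S/\delta$. By
\eqref{eq:descent}, it follows that $h_{\ell+1}^2\le M(h_\ell-h_{\ell+1})$ whenever
$h_{\ell+1}>0$.

Assume that $h_L>0$, since otherwise we are done. Then
$0<h_\ell\le h_0\le\sqrt2S\le M$ for $\ell\le L$. If $h_\ell\le2h_{\ell+1}$, then
\[
 \frac1{h_{\ell+1}}-\frac1{h_\ell}\ge\frac{h_{\ell+1}}{Mh_\ell}\ge\frac1{2M}.
\]
If $h_\ell>2h_{\ell+1}$, then the left-hand side is at least $1/h_\ell\ge1/M$.
Summation over $\ell$ yields $1/h_L\ge L/(2M)$.
\end{proof}

\begin{Corollary}\label{cor:alg}
Let $0<\eps\le1$, $r=\lceil2d/\sqrt\eps\,\rceil$, $\delta=\eps/6$ and
$L\ge432/\eps^2$. Then $F_\alpha(P^{(L)})\le F_\alpha^*+\eps S$.
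\end{Corollary}

\begin{proof}
We have $\kappa\le\eps/2\le1/2$ and $F_\alpha^*\le S$. So the three error terms in
Theorem~\ref{thm:rate} are at most $\eps S/2$, $\eps S/4$ and $\eps S/4$.
\end{proof}

By Proposition~\ref{prop:hadamard}, the rank in this corollary is optimal up to a
constant factor for small $\eps$.

\section{Conclusion}\label{sec:conclusion}

In the worst case over the data, a matrix-free solver for r\reaper{} cannot work
with a rank close to $d$. For $r\gg d$, the relative error at rank $r$ is about
$d^2/(8r^2)$ for the best matrix, about $d^2/r^2$ for the worst local minimizer,
and about $d/r$ in the data term if the rank is enforced by a convex orthogonally
invariant penalty. The optimal order is reached by truncating the reweighting step
to $r$ eigenpairs. These statements concern the value of the convex model. They do
not contradict the good behaviour reported in \cite{BS20} for data near a subspace.

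Several questions remain open. We do not know the exact value of $\Gamma(d,r)$ for
a fixed difference $r-d$, nor whether the logarithms in Theorem~\ref{thm:bits} and
Proposition~\ref{prop:iterates} are needed. We also do not claim that
$O(\eps^{-2})$ iterations are optimal. It would be useful to accelerate
Algorithm~\ref{alg:irls} and to allow for inexact eigenpairs without increasing the
rank.

\end{document}
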